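# Population Monte Carlo Model Selection for Well-Conditioned Log-Concave Posteriors: Time-Uniform Convergence and the Order of the Log-Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hong, Bugallo, and Djurić gave a law of large numbers for their Population Monte Carlo (PMC) model selection algorithm, with the problem and the iteration held fixed. We prove a finite-sample version that is uniform over iterations and explicit in the parameter dimension $d$. We assume Gaussian kernels with fixed covariances, and within-model posteriors that are well-conditioned and strongly log-concave up to a bounded factor. Let $D$ be the largest Kullback–Leibler divergence of these log-concave densities from their best-centered kernels. With the remaining parameters fixed, a population of size $N\ge\exp\{(1+\varepsilon)D+C\sqrt d\log 2d\}$ estimates all model probabilities accurately at any iteration after an explicit transient, from any start. The weights are neither tempered nor clipped and may have infinite variance. For every well-conditioned strongly log-concave posterior we also prove matching lower bounds. From a start at distance between $d^{2/5}$ and $e^{\sqrt d}$, the total number of draws needed to estimate the model evidences is $\exp\{\Theta(D+\sqrt d\log d)\}$.**

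***Index Terms*—Adaptive importance sampling, high dimension, model selection, Population Monte Carlo (PMC), sample complexity.**

## I. Introduction

Bayesian model selection requires one integral for each competing model, and these integrals often have high dimension. Hong, Bugallo, and Djurić [1] estimate them jointly with PMC [2]. Their algorithm draws a model index, draws a parameter from a kernel centered at that model's current estimate, and moves each center to a weighted sample mean. Their Theorem 1 states that the weighted averages at a fixed iteration converge in probability as the population size $N$ grows. They leave the rate of convergence open.

Several stronger results are known for related samplers. A central limit theorem at a fixed iteration is proved in [3], and asymptotics in the number of stages are studied in [4] and [5]. In [6] and [7], error bounds uniform over iterations are derived for samplers that optimize a $\chi^2$ divergence, which has to be finite. In [8], time-uniform $N^{-1/2}$ bounds are obtained on noncompact spaces for particle models whose mutation kernel and potential are fixed in advance. In [1], both are computed from the population.

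In high dimension, importance sampling (IS) typically collapses [9], because it needs a sample size exponential in the Kullback–Leibler divergence [10]. The closest work on adaptation in this regime that we know is [11], [12]. In [11], polynomial sample sizes are shown to suffice for cross-entropy schemes when the target is a Gaussian conditioned on an event of probability bounded away from zero. The initial divergence is then bounded. Samplers that add tempering and Markov chain moves can have polynomial cost [13], [14], but they are different algorithms.

In this paper, we determine the cost of the algorithm of [1], with its original weights, up to a constant factor in the exponent. We work with Gaussian kernels of fixed covariance and well-conditioned strongly log-concave posteriors. The convergence theorem also allows bounded perturbations, and hence multimodality. To illustrate, suppose that the kernel matches the posterior in shape but starts at distance $\sqrt d$. Then IS needs $e^{\Theta(d)}$ draws, whereas PMC needs $\exp\{\Theta(\sqrt d\log d)\}$. To our knowledge, neither the upper nor the lower bound was known.

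Section II fixes the notation and assumptions. Section III recalls the algorithm and states the results, and Section IV gives two examples. The proofs are in the appendices.

## II. Formulation of the Problem

There are $K$ models. Model $k$ has a parameter $\theta\in\mathbb R^{d_k}$, and $d=\max_k d_k\ge1$. We allow $d_k=0$, in which case all densities of that model equal 1. The posterior is
$$p(k,\theta\mid\mathbf y)=p_k\,\pi_k(\theta),$$
where $p_k>0$ is the probability of model $k$. We write $p(f)$ for the posterior mean of $f(k,\theta)$, and $\|\cdot\|_1,\|\cdot\|_2$ for the $L^1$ and $L^2$ norms under the posterior. For a density $P$, $P(g)$ denotes the mean of $g$.

Each model has a Gaussian kernel with a fixed covariance. After a linear change of variables this covariance is the identity, and we use these coordinates throughout. Let $\phi_m$ be the density of $\mathcal N(m,I)$.

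For $\kappa\ge1$, call a probability density $e^{-U}$ *$\kappa$-regular* if $U$ is $C^2$ and $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$.

*Assumption A:* For each $k$, $\pi_k=\pi_k^\circ e^{b_k}$, where $\pi_k^\circ$ is $\kappa$-regular and $b_k$ is measurable with $|b_k|\le B$.

Let $\mu_k$ be the mean of $\pi_k^\circ$, and put $D_k=\mathrm{KL}(\pi_k^\circ\|\phi_{\mu_k})$ and $D=\max_kD_k$. Expanding the square gives
$$\mathrm{KL}(\pi_k^\circ\|\phi_m)=D_k+\tfrac12|m-\mu_k|^2. \tag{1}$$
Thus $D_k$ is the part of the mismatch that recentering cannot remove.

## III. The Algorithm and Its Convergence

### A. PMC for Model Selection

The algorithm is that of [1, Table I], with the weights [1, Eq. (14)] and multinomial resampling. It uses transition matrices $Q_j$ on the models, with all entries at least $q>0$. In particular, $K\le1/q$. Write $m_k=m_k^{(t-1)}$ for the current centers. At iteration $t\ge1$, independently for $i=1,\dots,N$:

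1) resample a model index $k_i^*$ from the previous weighted population;
2) draw $j_i$ from the current mixture weights of the matrices;
3) draw $k_i\sim Q_{j_i}(k_i^*,\cdot)$ and put $a_i=1/Q_{j_i}(k_i^*,k_i)$;
4) put $\theta_i=m_{k_i}+\xi_i$, with $\xi_i$ standard Gaussian, and assign the weight $a_ip_{k_i}\pi_{k_i}(\theta_i)/\phi_{m_{k_i}}(\theta_i)$.

The new center $m_k^{(t)}$ is the weighted mean of the draws of model $k$. A model without draws keeps its center. The mixture weights may be updated as in [1], or by any other function of the history.

Condition on the history before step 1). The triples $(k_i,a_i,\theta_i)$ are then i.i.d., and
$$1\le a_i\le1/q,\qquad \mathbb P(k_i=k)\ge q,\qquad \mathbb E[a_i1\{k_i=k\}]=1. \tag{2}$$

Let $\hat p_t(f)$ be the self-normalized weighted average of $f$. Define
$$I_k(g)=\frac1N\sum_{i:k_i=k}a_i\frac{\pi_k(\theta_i)}{\phi_{m_k}(\theta_i)}g(\theta_i),\qquad Z_k^{(t)}=I_k(1).$$
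By (2), $I_k(g)$ is conditionally unbiased for $\pi_k(g)$. The variable $Z_k^{(t)}$ is the estimated evidence of model $k$ divided by its true evidence. The estimated probability of model $k$ is $p_kZ_k^{(t)}/\sum_lp_lZ_l^{(t)}$.

### B. Convergence

Both theorems hold conditionally on an arbitrary outcome of iteration 0. Put $R=\max_k|m_k^{(0)}-\mu_k|$ and $L=\log N$.

*Theorem 1:* For $\kappa\ge1$ and $\varepsilon\in(0,1]$ there are constants $C_0,C_1,c>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. Suppose that Assumption A holds and that
$$L\ge(1+\varepsilon)D+C_0\big(\sqrt d\log 2d+B+\log(1/q)\big). \tag{3}$$
Put
$$T=\exp\{C_1(1+d/L)\log(2+d/L)\log L\}.$$
Then $T\le N^\varepsilon$, and for every $t\ge2R+T$,
$$\mathbb P\Big(\max_k|Z_k^{(t)}-1|>N^{-c}\Big)\le N^{-c}. \tag{4}$$
For the same $t$, every posterior-integrable $f$, and every $x>0$,
$$\mathbb P\big(|\hat p_t(f)-p(f)|>x\big)\le N^{-c}+\frac1x\inf_{f=f_1+f_2}\big(4\|f_1\|_1+N^{-c}\|f_2\|_2\big). \tag{5}$$
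If $R^2\le\varepsilon L/2$, then (4) and (5) hold for all $t\ge1$.

*Proof:* See Appendix A. ∎

The bound (4) controls the relative error of every model probability and every Bayes factor. For a fixed problem, Theorem 1 makes the conclusion of [1, Theorem 1] uniform in $t$.

*Corollary 1:* Fix a problem satisfying Assumption A, and let iteration 0 be IS from a proper prior, as in [1]. For every posterior-integrable $f$ and every $x>0$,
$$\lim_{N\to\infty}\ \sup_{t\ge1}\ \mathbb P\big(|\hat p_t(f)-p(f)|>x\big)=0 .$$

*Proof:* By the law of large numbers, the initial centers converge in probability to the posterior means. Hence $\mathbb P(R^2\le\varepsilon L/2)\to1$. Truncating $f$ shows that the infimum in (5) tends to zero. ∎

The next theorem gives lower bounds corresponding to the two main terms of (3).

*Theorem 2:* Suppose that $\pi_k=\pi_k^\circ$ is $\kappa$-regular.

(a) For $\varepsilon\in(0,1)$ there is $c=c(\kappa,\varepsilon)>0$ such that, if $L\le(1-\varepsilon)D_k$, then for every start and every $t\ge1$,
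$$\mathbb P\big(Z_k^{(t)}>e^{-cD_k}\big)\le5e^{-cD_k}.$$

(b) There is $d_0=d_0(\kappa)$ such that, if $d_k=d\ge d_0$, $|m_k^{(0)}-\mu_k|\ge d^{2/5}$, and $Nt\le\exp(10^{-3}\sqrt d\log d)$, then
$$\mathbb P\Big(\max_{1\le s\le t}Z_k^{(s)}>e^{-\sqrt d}\Big)\le e^{-\sqrt d}.$$

*Proof:* See Appendix B. ∎

*Corollary 2:* Fix $\kappa$ and $q$, let Assumption A hold with $B=0$, and let $d$ be large. Fix initial centers with $R\le e^{\sqrt d}$, such that some model of dimension $d$ starts at distance at least $d^{2/5}$ from its mean. Let $\mathcal C$ be the least value of $Nt$ for which, with probability at least $1/2$, all $Z_k^{(t)}$ lie in $[1/2,2]$. Then
$$\log\mathcal C=\Theta\big(D+\sqrt d\log d\big),$$
with constants depending only on $\kappa$ and $q$. If $D/(\sqrt d\log d)\to\infty$, then $(\log\mathcal C)/D\to1$.

*Proof:* For the upper bounds, take the least $N$ satisfying (3) and $t=\lceil2R+N^\varepsilon\rceil$. Theorem 2(b) gives $\log\mathcal C\ge10^{-3}\sqrt d\log d$. Theorem 2(a) gives $\log\mathcal C\ge(1-\varepsilon)D$ once $D$ exceeds a constant depending on $\kappa$ and $\varepsilon$. For the last claim, let $\varepsilon\to0$. ∎

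### C. Discussion

The following heuristic explains the term $\sqrt d\log d$. When a center is at a large distance $\rho$ from the mean, a few draws carry all the weight. They advance toward the mean by about $\sqrt L$. If $n$ of them share the weight, they also add transverse noise of squared length $d/n$. Progress therefore needs a near-tie among $n\approx d/(\rho\sqrt L)$ leading weights, which has probability $d^{-\Theta(n)}$. A complete descent has probability $\exp\{-\Theta((d/L)\log^2d)\}$. Balancing the waiting time against $N=e^L$ gives $L\asymp\sqrt d\log d$.

The failure in Theorem 2 affects model selection itself. If model 0 has no parameters, then $Z_0^{(t)}$ has mean 1 and variance at most $1/(qN)$. For fixed $p_0$ and $qN\to\infty$, a model with vanishing $Z_k^{(t)}$ thus receives vanishing estimated probability, even when it is the most probable model.

Assumption A is stronger than the hypotheses printed in [1], but some additional hypothesis is needed even at $t=1$. Take one model, a constant likelihood, and a prior with $\mathbb P(\theta>x)=x^{-1/2}$ for $x\ge1$. With probability tending to one, some initial draw exceeds $N^{3/2}$, so the first center exceeds $\sqrt N$, and all the next Gaussian draws exceed 4. The estimate of $\mathbb P(\theta\le4)=1/2$ is then zero. Our results do not cover non-Gaussian kernels or the shrinking covariances of [1, Sec. III-D].

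Several ingredients come from earlier work. The truncation arguments in Lemmas 4 and 8 follow [10]. Lemma 2 uses Föllmer's representation as in [15] and [16]. Lemma 5 uses geometric averages of densities and the three-point identity, which are familiar from entropic mirror descent [17], [18]. The behavior of the leading draws parallels the frozen phase of the random energy model [19]. The balance between progress and transverse noise is classical for evolution strategies [20].

## IV. Examples

### A. Linear Gaussian Models

Let $\pi_k$ be Gaussian, with covariance eigenvalues $\lambda_{k,l}\in[1/\kappa,\kappa]$ relative to the kernel. Then $B=0$ and
$$D_k=\tfrac12\sum_l(\lambda_{k,l}-1-\log\lambda_{k,l}).$$
A single eigenvalue above 2 makes the variance of the weights infinite at every center, but adds only a constant to $D_k$. Suppose that $O(\sqrt d\log d)$ eigenvalues per model differ from 1 and that the centers start at distance $\sqrt d$. By Corollary 2, PMC costs $\exp\{\Theta(\sqrt d\log d)\}$ draws. Without recentering, (1) and Lemma 8 show that at least $e^{(1/2-o(1))d}$ draws are needed.

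### B. Sinusoids in White Noise

In [1, Eq. (26)], for $d_y$ observations and a fixed hyperparameter $\delta^2$, the likelihood of the frequencies is proportional to $(\mathbf y^\top\mathbf P_k^\perp\mathbf y)^{-d_y/2}$. The eigenvalues of $\mathbf P_k^\perp$ lie in $[(1+\delta^2)^{-1},1]$. Replace the uniform frequency prior by a Gaussian prior, and give the kernel the same covariance. Assumption A then holds with $\pi_k^\circ$ equal to the prior, $\kappa=1$, $D=0$, and $B=\frac{d_y}2\log(1+\delta^2)$. Theorem 1 and Corollary 1 therefore apply to this multimodal posterior.

## V. Conclusion

For Gaussian kernels of fixed covariance and posteriors satisfying Assumption A, the algorithm of [1] converges at a polynomial rate in $N$, uniformly over the iterations that follow a transient. For $\kappa$-regular posteriors and the distant starts of Corollary 2, its log-cost has order exactly $D+\sqrt d\log d$. We have not determined the best exponent $c$ in Theorem 1, or the best constant in front of $\sqrt d\log d$.

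## Appendix A: Proof of Theorem 1

We begin with three general lemmas, then analyze one iteration, and finally combine the iterations.

### A. General Lemmas

The first lemma collects standard consequences of the Bakry–Émery criterion [21].

*Lemma 1:* Let $P=e^{-U}$ be a density with $\nabla^2U\succeq\tau^{-1}I$, and let $F$ be 1-Lipschitz. For $r>0$ and every density $P'$,
$$P\big(F>P(F)+r\big)\le e^{-r^2/(2\tau)},\qquad \mathrm{Var}_PF\le\tau,\qquad |P'(F)-P(F)|\le\sqrt{2\tau\,\mathrm{KL}(P'\|P)}.$$

*Lemma 2:* There is $A=A(\kappa)\ge1$ with the following property. If $P$ is $\kappa$-regular, $h=\log(P/\phi_m)$, and $H=\mathrm{KL}(P\|\phi_m)$, then for $x\ge1$,
$$P\big(|h-H|>A(\sqrt{Hx}+x)\big)\le4e^{-x}.$$

*Proof:* Translate so that $m=0$. Let $Y$ be a standard Brownian motion, and put $u(s,z)=\log\mathbb E\,e^{h(z+Y_{1-s})}$ for $s\in[0,1]$.

With $\sigma=1-s>0$ we have $\nabla^2u=\sigma^{-2}\Sigma-\sigma^{-1}I$. Here $\Sigma$ is the covariance of the density proportional to $e^{h(y)-|y-z|^2/(2\sigma)}$. The potential of that density has Hessian between $(\sigma^{-1}-1+\kappa^{-1})I$ and $(\sigma^{-1}-1+\kappa)I$. By Lemma 1 and the Cramér–Rao inequality, $\Sigma$ lies between the inverses of these two matrices. Substitution gives $-(\kappa-1)I\preceq\nabla^2u\preceq(\kappa-1)I$, so $\nabla u(s,\cdot)$ is $\kappa$-Lipschitz.

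Let $X$ solve $dX_s=dY_s+v_s\,ds$, with $X_0=0$ and $v_s=\nabla u(s,X_s)$. Put $S^2=\int_0^1|v_s|^2ds$. Föllmer's representation [15] states that $X_1\sim P$ and $\mathbb ES^2=2H$. Since $\partial_su+\frac12\Delta u+\frac12|\nabla u|^2=0$ and $u(0,0)=0$, Itô's formula gives
$$h(X_1)=\int_0^1v_s\cdot dY_s+\tfrac12S^2 .$$

By Gronwall's inequality, $S$ is a Lipschitz function of the path $Y$ in the supremum norm, with constant $A_0=\kappa e^\kappa$. The same then holds in the Cameron–Martin norm. The Gaussian Poincaré and concentration inequalities [22] give $\mathrm{Var}\,S\le A_0^2$ and $\mathbb P(|S-\mathbb ES|>A_0\sqrt{2x})\le2e^{-x}$. Hence
$$|S-\sqrt{2H}|\le3A_0\sqrt x$$
outside an event of probability $2e^{-x}$.

Put $\bar S=\sqrt{2H}+3A_0\sqrt x$. The exponential martingale inequality gives
$$\mathbb P\Big(\Big|\int_0^1 v_s\cdot dY_s\Big|>\bar S\sqrt{2x},\ S\le\bar S\Big)\le2e^{-x}.$$
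Outside both events, $|h(X_1)-H|\le\bar S\sqrt{2x}+3A_0\sqrt x\,\bar S$, which has the required form. ∎

*Lemma 3:* Let $G_1,\dots,G_N$ be i.i.d. in $[-\infty,\infty)$. Suppose that their maximum lies in a given real interval of length $M\ge1$ with probability at least $1/2$. For $1\le n\le N$, with probability at least $(8nM)^{-n}$, the $n$ largest values are finite and lie in an interval of length 1.

*Proof:* Some interval $[y-1,y]$ contains the maximum with probability at least $1/(4M)$. Let $u=\mathbb P(\max G_i\le y)$ and $v=\mathbb P(\max G_i\ge y-1\mid\max G_i\le y)$, so that $uv\ge1/(4M)$.

Given $\max G_i\le y$, the variables are still i.i.d. All indices can be covered by $2n$ sets of size $\lfloor N/n\rfloor$. By the union bound, a set of that size contains a value in $[y-1,y]$ with conditional probability at least $v/(2n)$. Applying this to $n$ disjoint sets gives probability at least $u(v/2n)^n\ge(uv/2n)^n$. ∎

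### B. Choice of Constants

Define
$$\gamma=\frac{\varepsilon\sqrt L}{192\kappa^2},\qquad \sqrt\eta=\frac{\gamma^2}{56\kappa AL},\qquad \ell=(1-\eta)L .$$
The number $\eta$ depends only on $\kappa$ and $\varepsilon$, and $\eta\le\varepsilon/5$. Also define
$$R_*=\frac{2\kappa d}\gamma+\sqrt{2L},\qquad J=\lceil R_*/\gamma\rceil,\qquad P_*=L^{-26J(1+\log J)},\qquad T_0=\lceil L^2\rceil+J\lceil L/P_*\rceil .$$
We have $J\le C(1+d/L)$, with $C$ depending only on $\kappa$ and $\varepsilon$. We can therefore fix $C_1$ so that $T_0+2\le T$ whenever $L\ge3$.

We choose $C_0$ last. For large $C_0$, (3) gives $d\le L^2$, and hence $\log T\le2C_1(1+d/L)\log^2L$. It also gives $\sqrt d(\log L)/L\to0$ as $C_0\to\infty$, uniformly in $d$. Thus, for any prescribed $\eta'>0$, we may assume that $L$ is as large as needed and that
$$e^B,\ 1/q,\ K,\ d,\ L,\ 1/P_*,\ T\ \le\ N^{\eta'}. \tag{6}$$
In particular, $T\le N^\varepsilon$. We use (6) to absorb these factors into negative powers of $N$. The positive exponents $c_1,c_2$ below depend only on $\kappa$ and $\varepsilon$.

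### C. One Iteration

Fix a model $k$, drop its index from $\pi,\pi^\circ,b,\mu$, and condition on the history. Let $m$ and $m'$ be the current and next centers, at distances $\rho$ and $\rho'$ from $\mu$. Unless stated otherwise, $i$ runs over the draws of this model, and $w_i$ are their weights normalized to sum to one.

Call $m$ *good* if $D_k+\rho^2/2\le\ell$. By (3), $D_k\le(1-\varepsilon/2)L$, so
$$\ell-D_k\ge\varepsilon L/4,\qquad \sqrt\ell-\sqrt{D_k}\ge\varepsilon\sqrt L/8. \tag{7}$$
In particular, $m$ is good whenever $\rho^2\le\varepsilon L/2$.

*Lemma 4:* Let $m$ be good. For every scalar or vector function $g$,
$$\mathbb E|I_k(g)-\pi(g)|\le N^{-c_1}\pi(|g|^2)^{1/2}. \tag{8}$$
With probability at least $1-N^{-c_2}$, we have $\rho'^2\le\varepsilon L/2$, so that $m'$ is good.

*Proof:* Let $E=\{\log(\pi^\circ/\phi_m)>(1-\eta/2)L\}$ and $x=(\eta/4A)^2L$. By (1) and Lemma 2, $\pi(E)\le4e^{B-x}$. The function $g1_E$ therefore contributes at most
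$$2\pi(|g|1_E)\le4e^{(B-x)/2}\pi(|g|^2)^{1/2}$$
to the left side of (8).

Outside $E$ we have $a_i\pi/\phi_m\le q^{-1}e^BN^{1-\eta/2}$. By (2), the mean squared error of $I_k(g1_{E^c})$ is at most $q^{-1}e^BN^{-\eta/2}\pi(|g|^2)$. Together with (6), this proves (8).

Let $\tilde\mu$ be the mean of $\pi$. Lemma 1 gives $\pi(|\theta-\tilde\mu|^2)\le e^B\kappa d$. Since $\mathrm{KL}(\pi\|\pi^\circ)\le B$, it also gives $|\tilde\mu-\mu|\le\sqrt{2\kappa B}$. By (8) and Markov's inequality, with the stated probability we have $I_k(1)\ge1/2$ and $|I_k(\theta-\tilde\mu)|\le1/2$. As $m'-\tilde\mu=I_k(\theta-\tilde\mu)/I_k(1)$, it follows that $\rho'\le1+\sqrt{2\kappa B}\le\sqrt{\varepsilon L/2}$. ∎

Now suppose that $m$ is not good. The densities proportional to $\phi_m^{1-\beta}(\pi^\circ)^\beta$, $\beta\in[0,1]$, are $\kappa$-regular. Their divergence from $\phi_m$ is continuous in $\beta$, vanishes at 0, and exceeds $\ell$ at 1. Choose $\beta\in(0,1)$ at which it equals $\ell$. Call this density $\nu$ and its mean $\bar m$, and put $\bar\rho=|\bar m-\mu|$.

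*Lemma 5:* We have $\bar\rho\le\rho-4\gamma$ and $1/\beta\le\rho/\gamma$. In particular, $\rho\ge4\gamma$.

*Proof:* Put $s=\beta/(1-\beta)$. By the definition of $\nu$, the quantity $\mathrm{KL}(P\|\phi_m)+s\,\mathrm{KL}(P\|\pi^\circ)-(1+s)\mathrm{KL}(P\|\nu)$ is the same for all $\kappa$-regular $P$. Evaluating it at $P=\nu$ gives
$$\mathrm{KL}(P\|\phi_m)+s\,\mathrm{KL}(P\|\pi^\circ)=\ell+s\,\mathrm{KL}(\nu\|\pi^\circ)+(1+s)\mathrm{KL}(P\|\nu). \tag{9}$$

First take $P=\pi^\circ$. The potential of $\nu$ has Hessian at least $(1-\beta+\beta/\kappa)I$. By Lemma 1, the last term of (9) is at least $(1+s/\kappa)\bar\rho^2/2$. Using (1) and $\ell\ge D_k$, we obtain
$$\bar\rho^2\le\rho^2/(1+s/\kappa). \tag{10}$$

Next let $P$ be the translate of $\pi^\circ$ with mean $m$. Then $\mathrm{KL}(P\|\phi_m)=D_k$, and $F=\log(P/\pi^\circ)$ is $\kappa\rho$-Lipschitz. Moreover, $\mathrm{KL}(P\|\pi^\circ)=P(F)$ and $\mathrm{KL}(\nu\|\pi^\circ)=\mathrm{KL}(\nu\|P)+\nu(F)\ge\nu(F)$. Comparing both $P$ and $\nu$ with $\phi_m$ by Lemma 1, we get from (9)
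$$\ell-D_k\le s\big(P(F)-\nu(F)\big)\le s\kappa\rho\big(\sqrt{2D_k}+\sqrt{2\ell}\big).$$

By (7), $s\ge s_0:=\varepsilon\sqrt L/(12\kappa\rho)=16\kappa\gamma/\rho$. We have $s_0\le1$ because $\rho^2>\varepsilon L/2$. Hence $\beta\ge s_0/2\ge\gamma/\rho$. Finally, $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$, so (10) gives $\bar\rho\le\rho(1-s_0/(4\kappa))=\rho-4\gamma$. ∎

The next lemma shows that the draws which carry the weight behave like draws from $\nu$.

*Lemma 6:* Let $m$ be not good. There is an event of probability at least $1-N^{-c_2}$ on which the model is sampled and, for every integer $n\ge1$ with $\max_iw_i\le1/n$,
$$\rho'^2\le(\rho-2\gamma)^2+2\kappa d/n. \tag{11}$$

*Proof:* Put $h=\log(\nu/\phi_m)$, so that $w_i\propto a_i\exp\{b(\theta_i)+h(\theta_i)/\beta\}$. Let
$$h_+=(1-2\eta)L,\qquad h_-=(1-6A\sqrt\eta)L\le h_+,\qquad \mathcal I=\{i:h(\theta_i)\ge h_-\}.$$

1) *Some draw reaches $h_+$.* Lemma 2 with $x=3$ gives $\nu(|h-\ell|\le\eta L/2)\ge1/2$. Since $\phi_m=e^{-h}\nu$, it follows that $\phi_m(h\ge h_+)\ge N^{-1+\eta/2}/2$. By (2), some draw of the model has $h\ge h_+$, except with probability $\exp(-qN^{\eta/2}/2)$.

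2) *Draws outside $\mathcal I$ are negligible.* Compare their weights with that of the draw from step 1). As $\beta\le1$, each $i\notin\mathcal I$ satisfies
$$w_i\le q^{-1}e^{2B}e^{h(\theta_i)-h_+}.$$
Lemma 2 with $x=5\eta L$ gives $\nu(h<h_-)\le4N^{-5\eta}$. Therefore
$$\mathbb E\sum_{i\notin\mathcal I}e^{h(\theta_i)-h_+}\le Ne^{-h_+}\nu(h<h_-)\le4N^{-3\eta}.$$
By Markov's inequality and (6), $\sum_{i\notin\mathcal I}w_i\le N^{-\eta}$, except with a further probability $4N^{-\eta}$.

Lemma 1 gives $|m-\bar m|\le\sqrt{2L}$. It also gives $\max_i|\xi_i|\le\sqrt d+2\sqrt L$, except with probability $1/N$. On these events,
$$\Big|\sum_{i\notin\mathcal I}w_i(\theta_i-\bar m)\Big|\le1\le\gamma/2 .$$

3) *Averages within $\mathcal I$ are close to $\bar m$.* Fix $S\subset\{1,\dots,N\}$ with $|S|=j\ge1$. Under $\nu^{\otimes j}$, the function $|\sum_{i\in S}(\theta_i-\bar m)|$ is $\sqrt j$-Lipschitz and has mean at most $\sqrt{\kappa dj}$. On $\{h\ge h_-\}$ we have $\phi_m\le e^{-h_-}\nu$. Hence Lemma 1 yields
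$$\mathbb P\Big(S\subset\mathcal I,\ \Big|\sum_{i\in S}(\theta_i-\bar m)\Big|>\sqrt{\kappa dj}+\frac{j\gamma}2\Big)\le e^{-jh_--j\gamma^2/(8\kappa)}\le N^{-j(1+\eta)},$$
because $\gamma^2/(8\kappa)=7A\sqrt\eta L$. The sum of these probabilities over all $S$ is at most $2N^{-\eta}$.

Let $\mathbf e$ be a unit vector with $\bar m-\mu=\bar\rho\,\mathbf e$. The same change of measure shows that $\langle\theta_i-\bar m,\mathbf e\rangle\le\gamma/2$ for all $i\in\mathcal I$, except with probability $N^{-\eta}$.

4) *Conclusion.* Work on the intersection of the above events, and suppose that $\max_iw_i\le1/n$. The vector $(w_i)_{i\in\mathcal I}$ lies in the polytope $\{0\le u_i\le1/n,\ \sum u_i\le1\}$. Its extreme points are the vectors $1_S/n$ with $|S|\le n$. By convexity and step 3),
$$\Big|\sum_{i\in\mathcal I}w_i(\theta_i-\bar m)\Big|\le\sqrt{\kappa d/n}+\gamma/2 .$$
Adding step 2) gives $|m'-\bar m|\le\sqrt{\kappa d/n}+\gamma$ and $\langle m'-\bar m,\mathbf e\rangle\le\gamma$. Thus
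$$\rho'^2\le\bar\rho^2+2\bar\rho\gamma+2\gamma^2+2\kappa d/n\le(\bar\rho+2\gamma)^2+2\kappa d/n .$$
Lemma 5 now gives (11). ∎

Call an iteration *typical* if the event of Lemma 4 or Lemma 6, whichever applies, occurs. This has conditional probability at least $1-\delta$, where $\delta=N^{-c_2}$.

Put $n(\rho)=\lceil2\kappa d/(\gamma\rho)\rceil$. Since $\rho\ge4\gamma$, (11) shows that in a typical iteration from a center that is not good,
$$\max_iw_i\le1/n(\rho)\quad\Longrightarrow\quad\rho'\le\rho-\gamma. \tag{12}$$
If $\rho\ge2\kappa d/\gamma$, then $n(\rho)=1$ and the premise is automatic. Otherwise, (11) with $n=1$ gives $\rho'\le2\kappa d/\gamma+\gamma\le R_*$. Together with Lemma 4, this shows that every typical iteration satisfies
$$\rho'\le\max(\rho-\gamma,R_*). \tag{13}$$

*Lemma 7:* If $\rho\le R_*$, then with probability at least $P_*$, the current center or one of the next $J$ centers is good.

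*Proof:* Suppose that $m$ is not good and $\rho\le R_*$. Put $G_i=\log a_i+b(\theta_i)+h(\theta_i)/\beta$ if $k_i=k$, and $G_i=-\infty$ otherwise. These $N$ variables are i.i.d.

By step 1) above and the bound $\phi_m(h>2L)\le N^{-2}$, we have $\max_ih(\theta_i)\in[0,2L]$ with probability at least $1/2$. In that case $\max_iG_i$ lies in $[-B,\,2L/\beta+B+\log(1/q)]$. By Lemma 5, this interval has length at most $3L/\beta\le3LJ$.

The integer $n=n(\rho)$ satisfies $n\le2J\gamma/\rho\le J/2$. By Lemma 3, the $3n$ largest $G_i$ lie within distance 1 of one another with probability at least $(36LJ^2)^{-3n}\ge L^{-12n}$; here we used $J\le C(1+L)$. On that event, $\max_iw_i\le e/(3n)\le1/n$. By (6), $\delta\le P_*/2\le L^{-12n}/2$. Hence (12) gives
$$\mathbb P(\rho'\le\rho-\gamma)\ge L^{-13n}\ge L^{-26J\gamma/\rho}. \tag{14}$$

We claim that from $\rho\le\min\{(j+1)\gamma,R_*\}$, a good center is met within $j$ iterations with probability at least $\prod_{l=1}^jL^{-26J/l}$. For $j=0$, the center is already good by Lemma 5. For $j\ge1$, the claim is trivial if the center is good, and it follows from the case $j-1$ if $\rho\le j\gamma$. In the remaining case, apply (14) and then the case $j-1$. Taking $j=J$ proves the lemma. ∎

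### D. Combining the Iterations

Let $\rho_t=|m_k^{(t)}-\mu_k|$. Every iteration satisfies $\rho'\le\rho+M$, where $M=\max_i|\xi_i|$, and $M=0$ if the model has no draws. Lemma 1 gives $\mathbb P(M>\sqrt d+\sqrt{2L}+r)\le e^{-r^2/2}$. Since $d\le L^2$, $\mathbb Ee^{2M/L}$ is at most an absolute constant $C'$. By (13), the Cauchy–Schwarz inequality, and $\gamma\ge1$,
$$\mathbb Ee^{\rho'/L}\le e^{R_*/L}+\big(e^{-\gamma/L}+\sqrt{C'\delta}\big)e^{\rho/L}\le e^{R_*/L}+\Big(1-\frac1{2L}\Big)e^{\rho/L}.$$
Iterating gives $\mathbb Ee^{\rho_t/L}\le3Le^{R_*/L}$ for $t\ge2R$. Consequently,
$$\mathbb P(\rho_t>R_*+L^2)\le3L/N\qquad(t\ge2R).$$

Let $t\ge2R+T_0$. Except with probability $3L/N+T_0\delta$, we have $\rho_{t-T_0}\le R_*+L^2$ and the next $T_0$ iterations are all typical. By (13), the distance is then at most $R_*$ after the first $\lceil L^2\rceil$ of them, and it remains so until time $t$.

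Split the remaining iterations into $\lceil L/P_*\rceil$ blocks of length $J$. By Lemma 7 and successive conditioning, the probability that every block starts within distance $R_*$ and meets no good center is at most $(1-P_*)^{L/P_*}\le1/N$. Typical iterations keep a good center good. Therefore
$$\mathbb P(m_k^{(t)}\text{ is not good})\le4L/N+T_0\delta .$$

Sum over the models and use (6). For $t\ge2R+T$, all the centers used at iteration $t$ are good, except with probability at most a fixed negative power of $N$. If $R^2\le\varepsilon L/2$, the initial centers are good. The same conclusion then holds for $1\le t<2R+T$, with exceptional probability at most $K(2R+T)\delta$.

Finally, condition on a history in which all centers are good. Inequality (8) with $g=1$, Markov's inequality, and a union bound give (4).

For (5), put $S(f)=\sum_kp_kI_k(f(k,\cdot))$, so that $\hat p_t(f)-p(f)=S(f-p(f))/S(1)$. Let $f=f_1+f_2$. Unbiasedness, (8), and Jensen's inequality give
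$$\mathbb E|S(f-p(f))|\le2\|f_1\|_1+N^{-c_1}\|f_2\|_2,\qquad \mathbb P(S(1)<1/2)\le2N^{-c_1}.$$
Markov's inequality yields (5) for a sufficiently small $c$. ∎

## Appendix B: Proof of Theorem 2

We keep the one-model notation of Appendix A, with $\pi=e^{-U}$ now $\kappa$-regular. Condition (3) is no longer assumed.

*Lemma 8:* Let $\varepsilon\in(0,1)$, $c=\varepsilon^2/(32A^2)$, and $H=D_k+\rho^2/2$. If $L\le(1-\varepsilon)H$, then conditionally on the history,
$$\mathbb P\big(I_k(1)>e^{-cH}\big)\le5e^{-cH}.$$

*Proof:* We may assume that $2cH\ge1$, since otherwise the bound exceeds 1. Let $E=\{\log(\pi/\phi_m)\ge(1-\varepsilon/2)H\}$. Some draw falls in $E$ with probability at most $Ne^{-(1-\varepsilon/2)H}\le e^{-cH}$. Lemma 2 with $x=2cH$ gives $\mathbb EI_k(1_{E^c})=\pi(E^c)\le4e^{-2cH}$. Markov's inequality completes the proof. ∎

Part (a) follows, because $H\ge D_k$ at every center.

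For part (b), put $\Lambda=10^{-3}\sqrt d\log d$, so that $N,t\le e^\Lambda$. All inequalities below are for $d\ge d_0(\kappa)$. Lemma 8 with $\varepsilon=1/2$ shows that
$$H\ge256A^2\Lambda\quad\Longrightarrow\quad\mathbb P\big(I_k(1)>e^{-2\Lambda}\big)\le5e^{-2\Lambda}. \tag{15}$$
If $D_k\ge256A^2\Lambda$, a union bound over the iterations proves (b). We therefore assume that $D_k<256A^2\Lambda$, and show that the center stays at distance at least $d^{1/3}$.

Put $z=\sqrt{6\Lambda}$ and $\mathbf e=(\mu-m)/\rho$, and write $\xi_i=\zeta_i\mathbf e+\xi_i^\perp$. Let $\mathcal E$ be the event that all $|\zeta_i|\le z$. It has probability at least $1-2e^{-2\Lambda}$, and on it $\rho'\ge\rho-z$.

*Lemma 9:* Let $d^{1/3}\le\rho\le d^{2/5}$ and $n=\lfloor d/(45\rho z)\rfloor$. Condition also on all pairs $(k_i,a_i)$, and suppose that the model is sampled. Then
$$\mathbb P(\rho'<\rho+z)\le d^{-n/14}.$$

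*Proof:* Note that $d^{1/3}\le n\le d^{5/12}$ and $z=o(\rho)$.

1) *The log-weights increase steeply along $\mathbf e$.* Given $\xi_i^\perp$, the $i$th log-weight is, up to a common constant, $g_i(\zeta_i)$, where
$$g_i(u)=\log a_i-U(m+\xi_i^\perp+u\mathbf e)+\tfrac12\big(|\xi_i^\perp|^2+u^2\big).$$
The function $F=\langle\nabla U,\mathbf e\rangle$ is $\kappa$-Lipschitz, and integration by parts gives $\pi(F)=0$. By Lemma 1, $\phi_\mu(F)\le\kappa\sqrt{2D_k}$, and hence $\mathbb EF(\mu+\xi_i^\perp)\le\kappa(\sqrt{2D_k}+1)$. By Lemma 1 again, except with probability $e^{-2\Lambda}$,
$$F(\mu+\xi_i^\perp)\le\kappa\big(\sqrt{2D_k}+1+z\big)=o(\rho)\quad\text{for all }i.$$
Fix such values of the $\xi_i^\perp$. Strong convexity gives, for $|u|\le z$,
$$g_i'(u)\ge\frac{\rho-u}\kappa-F(\mu+\xi_i^\perp)+u\ge\frac\rho{2\kappa}.$$

2) *Near-ties are rare.* Let $\tilde g_i$ equal $g_i$ on $[-z,z]$, and extend it continuously with derivative $\frac\rho{2\kappa}\frac{1+|u|}{1+z}$. The variables $G_i=\tilde g_i(\zeta_i)$ are independent, and they equal the log-weights on $\mathcal E$.

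The standard normal hazard rate at $u$ is at most $1+|u|$. Thus the hazard rate of each $G_i$ is everywhere at most $\lambda=2\kappa(1+z)/\rho$. Equivalently, $\mathbb P(G_i>y+x\mid G_i>y)\ge e^{-\lambda x}$ for all $y$ and all $x\ge0$.

Let $G_{(1)}>G_{(2)}>\cdots$ be the ordered values. Condition on the index and value of $G_{(j)}$, and on the set of the $j-1$ indices with larger values. Those $j-1$ variables are independent, each conditioned to exceed $G_{(j)}$. Hence
$$\mathbb P(G_{(1)}-G_{(j)}\le x)\le(1-e^{-\lambda x})^{j-1}.$$

Take $x=2\log(jd)$, and note that $\lambda=O(d^{-1/12}\sqrt{\log d})$. For $j\le d$ the bound is at most $(4\lambda\log d)^{j-1}\le d^{-(j-1)/13}$. For $j>d$ it is at most $(1-j^{-1/5})^{j-1}\le\exp(-j^{3/4})$. Thus, except with probability $2d^{-n/13}+\exp(-d^{2/3})$, we have $G_{(1)}-G_{(j)}>2\log(jd)$ for all $j>n$. On $\mathcal E$, the weights other than the $n$ largest then sum to at most $\sum_{j\ge2}(jd)^{-2}\le d^{-2}$.

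3) *A few draws cannot cancel.* In this step we do not condition on the $\xi_i^\perp$. The least singular value of a $d\times j$ standard Gaussian matrix is below $\sqrt d-\sqrt j-x$ with probability at most $e^{-x^2/2}$ [23, Theorem II.13]. Take $x=\sqrt d/4$. There are at most $e^{2n\Lambda}=e^{o(d)}$ index sets $S$ with $|S|\le n$. By a union bound and Lemma 1, except with probability $e^{-d/64}$, we have $\max_i|\xi_i|\le2\sqrt d$ and
$$\Big|\sum_{i\in S}u_i\xi_i\Big|\ge\tfrac12\sqrt d\,|u|\quad\text{for all such }S\text{ and all }u\in\mathbb R^S .$$

4) *Conclusion.* Suppose that $\mathcal E$ and the events of steps 1)–3) occur. Let $S$ index the $n$ largest weights, or all of them if there are fewer. Then
$$|m'-m|\ge\tfrac12(1-d^{-2})\sqrt{d/n}-2d^{-3/2}\ge\tfrac13\sqrt{d/n}.$$
Consequently,
$$\rho'^2\ge\rho^2-2\rho z+\frac d{9n}\ge\rho^2+3\rho z\ge(\rho+z)^2 .$$
The total exceptional probability is at most $3e^{-2\Lambda}+2d^{-n/13}+\exp(-d^{2/3})+e^{-d/64}$. This is below $d^{-n/14}$, since $n\log d=o(\Lambda)$. ∎

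We finish with a supermartingale argument. Put $r=d\log d/(3000z^2)$. Under the conditions of Lemma 9 we have $n\ge d/(46\rho z)$ and $rz/\rho\to\infty$, so
$$(1-z/\rho)^{-r}\le e^{2rz/\rho}\le d^{n/28},\qquad(1+z/\rho)^{-r}\le\tfrac12 .$$
Lemma 9 therefore gives
$$\mathbb E[\rho'^{-r}1_{\mathcal E}]\le\rho^{-r}\big(\tfrac12+d^{-n/28}\big)\le\rho^{-r}.$$
If the model is not sampled, then $\rho'=\rho$. If $\rho>d^{2/5}$, then $\rho'^{-r}1_{\mathcal E}\le v:=(d^{2/5}-z)^{-r}$. Thus, for every $\rho\ge d^{1/3}$,
$$\mathbb E[\rho'^{-r}1_{\mathcal E}]\le\rho^{-r}+v. \tag{16}$$

Let $\tau$ be the first time $s$ with $\rho_s<d^{1/3}$. Let $V_s=\rho_{s\wedge\tau}^{-r}$ if $\mathcal E$ occurs at all iterations up to $s\wedge\tau$, and let $V_s=0$ otherwise. Then $V_0\le v$, and (16) gives $\mathbb EV_{t-1}\le tv$. By Markov's inequality,
$$\mathbb P(\tau<t)\le2te^{-2\Lambda}+tv\,d^{r/3}\le2e^{-\Lambda}+e^\Lambda d^{-r/16}\le3e^{-\Lambda}.$$
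The last step uses $\frac r{16}\log d=\frac{d\log^2d}{288000\,\Lambda}\ge3\Lambda$.

Before time $\tau$ we have $H\ge d^{2/3}/2\ge256A^2\Lambda$, so (15) applies. Summing over the iterations gives
$$\mathbb P\Big(\max_{1\le s\le t}Z_k^{(s)}>e^{-2\Lambda}\Big)\le3e^{-\Lambda}+5te^{-2\Lambda}\le8e^{-\Lambda}.$$
For large $d$, this implies (b). ∎
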